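\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\DeclareMathOperator{\Sol}{Sol}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\inte}{int}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Ro}{\mathcal{R}_0}
\newcommand{\one}{\mathbf{1}}

\title{On the genericity of R$_0$--tensors and the semicontinuity\\
of the solution map: elementary proofs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

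\begin{abstract}
Hieu showed that the R$_0$--tensors form an open generic semi-algebraic cone,
and that they are characterized by the upper semicontinuity of the solution map
of tensor complementarity problems. We give short proofs of both statements,
with no use of Sard's theorem, of resultant theory, or of the faces of the
orthant. Genericity comes from the fact that a square matrix has finitely many
eigenvalues. The characterization comes from testing upper semicontinuity on the
complement of one sequence of points. His theorems on lower semicontinuity and
stability are recovered as well.
\end{abstract}

\section{Introduction}

Tensor complementarity problems extend linear complementarity problems by
allowing a homogeneous polynomial map in place of a matrix; see Song and Qi
\cite{SQ} and Gowda \cite{Gowda}. A tensor is called R$_0$ when its homogeneous
problem has only the zero solution. For matrices, Jansen and Tijs \cite{JT}
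proved that this property makes the solution map upper semicontinuous. Oettli
and Yen \cite{OY} proved the converse, and also the density of the
R$_0$--matrices. Hieu \cite{Hieu} carried this theory over to tensors of every
order. We take as his main theorem the following two statements
\cite[Sections 3 and 5]{Hieu}, whose notation is recalled in Section~2.
\begin{description}
\item[\rm (I)] \emph{The set $\Ro$ of R$_0$--tensors is an open, semi-algebraic
and generic cone in $\R^{[m,n]}$.}
\item[\rm (II)] \emph{A tensor $\A$ lies in $\Ro$ if and only if $\Sol$ is upper
semicontinuous at $(\A,a)$ whenever $\Sol(\A,a)\neq\emptyset$.}
\end{description}

The work lies in the genericity in (I) and in the ``if'' part of (II). In
\cite{Hieu}, and in the extensions \cite{HieuVI,PN}, genericity is proved by
splitting the problem according to its active constraints, computing the rank of
a Jacobian matrix, and applying a parametric Sard theorem. It can also be
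deduced from the theory of multivariate resultants, which Fan, Nie and Zhou
\cite{FNZ} use to study complementarity eigenvalues. For the ``if'' part of
(II), the perturbation arguments in \cite[Proposition 5.2]{Hieu} and
\cite[Theorem 3.2]{HieuVI} require a nonempty bounded solution set. In
\cite{Hieu} such a set is supplied by a further genericity theorem, on
semi-algebraic variational inequalities.

Our proofs remove these tools. Firstly, we attach to $\A$ one square matrix
which depends linearly on $\A$, is the identity for the identity tensor, and is
singular when $\A\notin\Ro$. The construction is Macaulay's \cite{Mac} (see
\cite[Chapter 3]{CLO}), but the three properties we need can be read off from
its definition. We apply it to the componentwise complementarity equations, a
system that is also central in \cite{HIST}. Secondly, we keep the rank-one
perturbation idea of \cite{Hieu,HieuVI}, which \cite{HieuVI} credits to
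\cite[Theorem 18.1]{LTY}, but we use an unbounded test neighborhood. No bounded
solution set is then needed. The other steps are standard. The only substantial
result quoted in the proof of (I) and (II) is the Tarski--Seidenberg theorem,
which shows, as in \cite{Hieu}, that $\Ro$ is semi-algebraic.

Section 2 fixes the notation. Statement (I) is proved in Section 3 and statement
(II) in Section 5. Sections 4 and 6, which are not needed for the main theorem,
treat lower semicontinuity and stability.

\section{Preliminaries}

This section collects the definitions and their immediate consequences.

\subsection{Tensor complementarity problems}

Fix integers $m,n\geq2$ and put $[n]=\{1,\dots,n\}$. We write $e_1,\dots,e_n$
for the standard basis of $\R^n$ and $\one=(1,\dots,1)$. Let $\R^{[m,n]}$ be the
$n^m$-dimensional Euclidean space of real arrays $\A=(a_{i_1\cdots i_m})$ with
indices in $[n]$. For $x\in\R^n$ put
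\[
(\A x^{m-1})_i=\sum_{i_2,\dots,i_m}a_{ii_2\cdots i_m}x_{i_2}\cdots x_{i_m},
\qquad \A x^m=\langle x,\A x^{m-1}\rangle .
\]
The \emph{identity tensor} $\I$ has entry $1$ when all indices agree and $0$
otherwise, so that $(\I x^{m-1})_i=x_i^{m-1}$.

For $a\in\R^n$, the solution set $\Sol(\A,a)$ consists of the $x\geq0$ for which
$\A x^{m-1}+a$ is nonnegative and orthogonal to $x$. Equivalently,
\begin{equation}\label{tcp}
x\geq0,\qquad \A x^{m-1}+a\geq0,\qquad x_i(\A x^{m-1}+a)_i=0\quad(i\in[n]).
\end{equation}
Hence the \emph{solution map} $\Sol$ has a closed graph, $0\in\Sol(\A,a)$ for
$a\geq0$, and
\begin{equation}\label{scale}
t\Sol(\A,a)=\Sol(\A,t^{m-1}a),\qquad \Sol(t\A,0)=\Sol(\A,0)\qquad(t>0).
\end{equation}
In particular $\Sol(\A,0)$ is a cone, that is, it is invariant under positive
scalars. We set
\[
\Ro=\{\A:\Sol(\A,0)=\{0\}\},\qquad C(\Ro)=\R^{[m,n]}\setminus\Ro .
\]

The map $\Sol$ is \emph{locally bounded} at $p=(\A,a)$ if one bounded set
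contains $\Sol(p')$ for all $p'$ near $p$. It is \emph{upper semicontinuous} at
$p$ if each open set containing $\Sol(p)$ contains $\Sol(p')$ for all $p'$ near
$p$. It is \emph{lower semicontinuous} at $p$ if, whenever $p^k\to p$, each
point of $\Sol(p)$ is a limit of points $x^k\in\Sol(p^k)$, defined for large
$k$.

\subsection{Semi-algebraic sets}

A subset of $\R^N$ is \emph{semi-algebraic} if it is a finite Boolean
combination of sets defined by polynomial inequalities. By the
Tarski--Seidenberg theorem, coordinate projections of such sets are
semi-algebraic \cite[Theorem 2.2.1]{BCR}. As in \cite{Hieu}, a semi-algebraic
set is \emph{generic} if it is dense. It is equivalent to ask that its
complement have measure zero, or dimension less than $N$.

\section{The cone of R$_0$--tensors}

Statement (I) is the conjunction of Proposition \ref{open} and Theorem
\ref{generic} below.

\subsection{Local boundedness, openness and semi-algebraicity}

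We begin with the usual normalization argument; compare \cite{Gowda,Hieu}.

\begin{lemma}\label{normal}
Let $\A^k\to\A$, let $\{a^k\}$ be bounded, and let $x^k\in\Sol(\A^k,a^k)$ with
$\|x^k\|\to\infty$. Then a subsequence of $x^k/\|x^k\|$ converges to a unit
vector in $\Sol(\A,0)$.
\end{lemma}

\begin{proof}
By \eqref{scale}, $x^k/\|x^k\|\in\Sol(\A^k,\|x^k\|^{1-m}a^k)$, and
$\|x^k\|^{1-m}a^k\to0$. The unit sphere is compact and the graph of $\Sol$ is
closed.
\end{proof}

\begin{proposition}\label{open}
If $\A\in\Ro$, then $\Sol$ is locally bounded at $(\A,a)$ for all $a\in\R^n$.
Moreover, $\Ro$ is an open semi-algebraic cone.
\end{proposition}

\begin{proof}
If local boundedness failed, Lemma \ref{normal} would give a unit vector in
$\Sol(\A,0)$. Taking $a=0$, we see that for $\B$ near $\A\in\Ro$ the cone
$\Sol(\B,0)$ is bounded, hence equal to $\{0\}$. So $\Ro$ is open. It is a cone
by \eqref{scale}. Its complement is a projection of
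$\{(\A,x):x\in\Sol(\A,0),\ x\neq0\}$, which is semi-algebraic by \eqref{tcp}.
\end{proof}

\subsection{Genericity of $\Ro$}

\begin{theorem}\label{generic}
For each $\A\in\R^{[m,n]}$, one has $\A+t\I\in\Ro$ for all but finitely many
$t\in\R$. In particular, $\Ro$ is generic.
\end{theorem}

\begin{proof}
Let $v(x)$ be the column of all monomials $x^\alpha$ of degree $d=n(m-1)+1$. For
each of them choose, by the pigeonhole principle, an index $i=i(\alpha)$ such
that $x_i^m$ divides $x^\alpha$. Replacing this factor $x_i^m$ by
$x_i(\A x^{m-1})_i$ gives a form of degree $d$ whose coefficients are linear in
$\A$. These coefficients are the rows of a square matrix $M(\A)$:
\begin{equation}\label{M}
\bigl(M(\A)v(x)\bigr)_\alpha=x^{\alpha-me_i}\cdot x_i(\A x^{m-1})_i,
\qquad i=i(\alpha).
\end{equation}
For $\A=\I$ the replacement changes nothing, so $M(\I)$ is the identity matrix.

Suppose that $0\neq x\in\Sol(\A+t\I,0)$. Then $v(x)\neq0$, since its entries
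include $x_1^d,\dots,x_n^d$. By \eqref{tcp} and \eqref{M},
\[
0=M(\A+t\I)v(x)=M(\A)v(x)+t\,v(x).
\]
Thus $-t$ is one of the finitely many eigenvalues of $M(\A)$. Letting $t\to0$
through the other values shows that $\Ro$ is dense.
\end{proof}

\begin{remark}\label{hyper}
The case $t=0$ shows that $C(\Ro)$ lies in the zero set of the polynomial
$\det M(\A)$, which equals $1$ at $\I$. So the measure and dimension forms of
genericity also follow directly.
\end{remark}

\begin{example}
For $m=n=2$ one has $v(x)=(x_1^3,x_1^2x_2,x_1x_2^2,x_2^3)^T$ and
\[
M(\A)=\begin{bmatrix}
a_{11}&a_{12}&0&0\\ 0&a_{11}&a_{12}&0\\
0&a_{21}&a_{22}&0\\ 0&0&a_{21}&a_{22}\end{bmatrix},\qquad
\det M(\A)=a_{11}a_{22}(a_{11}a_{22}-a_{12}a_{21}).
\]
This is the familiar fact that a matrix with nonzero principal minors is R$_0$.
\end{example}

\subsection{The dimension of the complement}

The estimate $(n-1)^m\leq\dim C(\Ro)\leq n^m-1$ is \cite[Theorem 3.3]{Hieu}. Its
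upper bound is the exact value.

\begin{corollary}
One has $\dim C(\Ro)=n^m-1$.
\end{corollary}

\begin{proof}
Remark \ref{hyper} gives $\dim C(\Ro)<n^m$. If $a_{11\cdots1}=0$ and
$a_{i1\cdots1}>0$ for $i\geq2$, then $e_1\in\Sol(\A,0)$. Hence $C(\Ro)$ contains
a nonempty open subset of a hyperplane.
\end{proof}

\section{Lower semicontinuity of the solution map}

The matrix $M(\A)$ also yields \cite[Proposition 4.1 and Theorem 4.1]{Hieu}, by
the classical device of degree reduction. Put $\chi=\binom{mn}{n}$. (B\'ezout's
theorem gives the better generic bound $m^n$ \cite{HIST}, but any uniform bound
serves our purpose.)

\begin{proposition}\label{finite}
On the generic semi-algebraic set $\{(\A,a):\det M(\A)\neq0\}$ one has
$|\Sol(\A,a)|\leq\chi$.
\end{proposition}

\begin{proof}
On $S=\Sol(\A,a)$, the right-hand side of \eqref{M} equals
$-a_ix^{\alpha-(m-1)e_i}$, which has degree less than $d$. Multiplying by
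$M(\A)^{-1}$, we find that each monomial of degree $d$ agrees on $S$ with a
polynomial of degree less than $d$. By induction on the degree, so does every
polynomial. The polynomial functions on $S$ therefore form a space of dimension
at most $\binom{d-1+n}{n}=\chi$. Since polynomials interpolate arbitrary values
on a finite set, $S$ cannot contain $\chi+1$ points.
\end{proof}

\begin{theorem}
Lower semicontinuity of $\Sol$ at $(\A,a)$ implies $|\Sol(\A,a)|\leq\chi$.
\end{theorem}

\begin{proof}
Choose $t_k\to0$ with $\det M(\A+t_k\I)\neq0$. If $\Sol(\A,a)$ contained
$\chi+1$ distinct points, then so would $\Sol(\A+t_k\I,a)$ for large $k$,
contrary to Proposition \ref{finite}.
\end{proof}

\section{Upper semicontinuity of the solution map}

This section proves statement (II). From the preceding two sections it uses only
the local boundedness in Proposition \ref{open}. Note that the next proposition
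assumes nothing about $\Sol(\A,a)$.

\begin{proposition}\label{notusc}
Let $y\in\Sol(\A,0)$ be a unit vector, and let $\langle a,y\rangle\neq0$. Then
$\Sol$ is not upper semicontinuous at $(\A,a)$.
\end{proposition}

\begin{proof}
The open set $V=\R^n\setminus\{y,2y,3y,\dots\}$ contains $\Sol(\A,a)$, because
\[
\langle ky,\A(ky)^{m-1}+a\rangle=k\langle y,a\rangle\neq0\qquad(k=1,2,\dots).
\]
Let $\Q$ be the tensor with entries $a_{i_1}y_{i_2}\cdots y_{i_m}$, so that
$\Q x^{m-1}=\langle y,x\rangle^{m-1}a$. The tensors $\A^k=\A-k^{1-m}\Q$ converge
to $\A$ and satisfy
\[
\A^k(ky)^{m-1}+a=\A(ky)^{m-1}.
\]
Since $ky\in\Sol(\A,0)$, this gives $ky\in\Sol(\A^k,a)$. Hence none of the sets
$\Sol(\A^k,a)$ is contained in $V$.
\end{proof}

Statement (II) is the equivalence of (a) and (b) below. Condition (c) shows that
one fixed right-hand side is enough.

\begin{theorem}\label{usc}
For $\A\in\R^{[m,n]}$, these conditions are equivalent:
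\begin{description}
\item[\rm (a)] $\A\in\Ro$;
\item[\rm (b)] $\Sol$ is upper semicontinuous at $(\A,a)$ whenever
$\Sol(\A,a)\neq\emptyset$;
\item[\rm (c)] $\Sol$ is upper semicontinuous at $(\A,\one)$.
\end{description}
\end{theorem}

\begin{proof}
(a) $\Rightarrow$ (b). This is the standard argument \cite{Hieu,YLH}. If upper
semicontinuity fails at $(\A,a)$, there are an open set $V\supset\Sol(\A,a)$, a
sequence $(\A^k,a^k)\to(\A,a)$, and points $x^k\in\Sol(\A^k,a^k)\setminus V$. By
Proposition \ref{open}, $\{x^k\}$ has a cluster point. As the graph of $\Sol$ is
closed and $V$ is open, this point lies in $\Sol(\A,a)\setminus V$, which is
empty.

(b) $\Rightarrow$ (c). One has $0\in\Sol(\A,\one)$.

(c) $\Rightarrow$ (a). If $\A\notin\Ro$, the cone $\Sol(\A,0)$ contains a unit
vector $y\geq0$. Then $\langle\one,y\rangle>0$, and Proposition \ref{notusc}
contradicts (c).
\end{proof}

\begin{example}
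Let $\A x^{m-1}=-x_2^{m-1}\one$. Every $x\geq0$ with $x_2=1$ lies in
$\Sol(\A,\one)$, so an argument based on a bounded neighborhood of the solution
set does not apply at $(\A,\one)$. Proposition \ref{notusc} does apply, with
$y=e_1$.
\end{example}

\section{Stability of the solution map}

For completeness we derive \cite[Theorem 6.1]{Hieu} from Lemma \ref{normal}. The
ingredients here are known: truncation is used in \cite[Theorem 4.1]{HieuVI},
and error bounds for the residual $\min\{x,F(x)\}$ are studied in \cite{PN}. We
quote two classical results.
\begin{itemize}
\item \emph{Hartman--Stampacchia theorem} \cite[Chapter I, Theorem 3.1]{KS}. If
$\Delta\subset\R^n$ is nonempty, compact and convex, and $F:\Delta\to\R^n$ is
continuous, then some $x\in\Delta$ satisfies $\langle F(x),z-x\rangle\geq0$ for
all $z\in\Delta$.
\item \emph{\L ojasiewicz inequality} \cite[Corollary 2.6.7]{BCR}. If $f,g$ are
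continuous functions with semi-algebraic graphs on a compact semi-algebraic set,
and $f^{-1}(0)\subset g^{-1}(0)$, then $|g|\leq\gamma_0|f|^c$ for some
$\gamma_0,c>0$.
\end{itemize}
A tensor $\B$ is \emph{copositive} if $\B x^m\geq0$ for all $x\geq0$. The dual
of a cone $K$ is $K^+=\{a:\langle a,y\rangle\geq0\text{ for all }y\in K\}$. If
$a\in\inte K^+$ and $0\neq y\in K$, then $\langle a,y\rangle>0$, because
$a-\delta y\in K^+$ for small $\delta>0$.

\begin{theorem}
Let $a\in\inte(\Sol(\A,0)^+)$. There are $\varepsilon,\gamma,c>0$ such that, for
every copositive $\B$ and every $b$ with
$\max\{\|\B-\A\|,\|b-a\|\}<\varepsilon$,
\begin{description}
\item[\rm (a)] $\Sol(\B,b)$ is nonempty and bounded;
\item[\rm (b)] each $x\in\Sol(\B,b)$ lies within distance
$\gamma(\|\B-\A\|+\|b-a\|)^c$ of a point of $\Sol(\A,a)$.
\end{description}
\end{theorem}

\begin{proof}
The copositive tensors form a closed set, so we may assume that $\A$ is
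copositive; otherwise the assertion is vacuous for small $\varepsilon$. We claim
that there are $\varepsilon,r>0$ such that, for all $(\B,b)$ as in the
statement,
\begin{equation}\label{bound}
t\geq0,\quad x\in\Sol(\B,b+t\one)\quad\Longrightarrow\quad
\langle\one,x\rangle<r.
\end{equation}
If not, there are $(\B^k,b^k)\to(\A,a)$ with $\B^k$ copositive, $t_k\geq0$, and
nonzero $x^k\in\Sol(\B^k,b^k+t_k\one)$ with $\|x^k\|\to\infty$. Then
\[
\langle b^k,x^k\rangle+t_k\langle\one,x^k\rangle=-\B^k(x^k)^m\leq0 .
\]
As $\|x^k\|\leq\langle\one,x^k\rangle$, we get $t_k\leq\|b^k\|$ and
$\langle b^k,x^k\rangle\leq0$. Lemma \ref{normal} now gives a unit vector
$y\in\Sol(\A,0)$ with $\langle a,y\rangle\leq0$, a contradiction.

(a) Put $\Delta=\{x\geq0:\langle\one,x\rangle\leq r\}$ and $F(x)=\B x^{m-1}+b$.
By \eqref{bound}, $\Sol(\B,b)\subset\Delta$. By the Hartman--Stampacchia
theorem, some $x\in\Delta$ minimizes $z\mapsto\langle F(x),z\rangle$ on
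$\Delta$. The optimality conditions of this linear program give $t\geq0$ with
$x\in\Sol(\B,b+t\one)$ and $t(r-\langle\one,x\rangle)=0$. By \eqref{bound},
$t=0$.

(b) Put $f(x)=\|\min\{x,\A x^{m-1}+a\}\|$, with the minimum taken componentwise.
Its zero set is $\Sol(\A,a)$, which is nonempty and compact by (a). The
\L ojasiewicz inequality gives $\dist(x,\Sol(\A,a))\leq\gamma_0f(x)^c$ on
$\Delta$. If $x\in\Sol(\B,b)$, then $\min\{x,\B x^{m-1}+b\}=0$ and
$\|x\|\leq r$, so
\[
f(x)\leq\|(\B-\A)x^{m-1}+b-a\|\leq r^{m-1}\|\B-\A\|+\|b-a\|,
\]
the last step by the Cauchy--Schwarz inequality. Take
$\gamma=\gamma_0\max\{1,r^{m-1}\}^c$.
\end{proof}

\section{Conclusions}

The genericity of the R$_0$--tensors follows from the finiteness of the spectrum
of the matrix \eqref{M}. Their characterization by upper semicontinuity needs no
genericity result at all. The shorter proofs also give slightly more than (I)
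and (II): every line parallel to the identity tensor meets $C(\Ro)$ in a finite
set, and upper semicontinuity at the single point $(\A,\one)$ already forces
$\A$ to be R$_0$.

\end{document}
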